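# Inferring a graph from path frequency is NEXP-complete for a fixed feature space

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the inference of a connected graph from its numbers of vertex-labeled paths when the maximum path length $K$ and the alphabet are both fixed, so that the input is a constant number of integers. It is shown that deciding whether a graph exists is NEXP-complete for $K=2$ and a sufficiently large fixed alphabet, whereas the case $K=1$ is known to be tractable. It is further shown that the problem is NEXP-complete for every $K\ge 4$ without any labels. In particular, it is NEXP-complete to decide whether five given integers are the numbers of walks of lengths $0,\dots,4$ in a connected graph. In all these cases, existence can be decided in time polynomial in the size of the graph if and only if E = NE.

**keywords:** Pre-image; Path frequency; Number of walks; Half graph; NEXP-completeness

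## 1 Introduction

Many graph kernels represent a graph by the frequencies of its short labeled paths. The *pre-image problem* asks for a graph with a given feature vector. It arises when a point has been selected in the feature space and must be turned into an object, such as a chemical compound.

Akutsu, Fukagawa, Jansson and Sadakane [1] formalized this task as Graph Inference from Path Frequency (GIPF). Let $K$ be the maximum path length, $\Sigma$ the alphabet, and $n$ the number of vertices of the desired graph. For fixed $K$ and $\Sigma$, they inferred trees of bounded degree in time polynomial in $n$. They also proved three strong NP-hardness results, in each of which $\Sigma$ or $K$ grows with the instance. Nagamochi [10] solved the case $K=1$ for general graphs.

A kernel, however, is chosen before any pre-image is requested. It is therefore natural to ask whether one fixed feature space can be hard to invert, and how short its paths can be. Strong NP-hardness is not the right tool here. A fixed feature space has only polynomially many candidate vectors for each $n$, so strong NP-hardness would imply P = NP [9] (see also [2]).

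We first show that GIPF is NEXP-complete for $K=2$ and a fixed alphabet. In view of [10], the path length is optimal. We then show that it is NEXP-complete for every $K\ge4$ and every alphabet, including a one-letter alphabet. Both results hold whether or not tottering paths are counted. It follows unconditionally that these problems are not in NP. It also follows that they can be decided in time polynomial in $n$ exactly when E = NE.

There are two main difficulties. First, paths of length two reveal only the first and second moments of degrees. We show that these moments nevertheless force a system of half graphs of any size, which gives the vertices distinct addresses. Second, a reduction must write down every coordinate of the feature vector without knowing the solution being encoded. We arrange that all solutions give the same vector, and we compute it from a double cover that is always solvable.

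The closest related work concerns reconstruction from homomorphism counts. Böker et al. [2] proved NP-hardness for a fixed finite set of patterns. Gervens et al. [4] proved NEXP-completeness when the patterns are part of the input; their patterns grow with the instance. They also gave a pseudo polynomial time algorithm for unlabeled stars of bounded size, which covers $K=2$ and $|\Sigma|=1$ if connectivity is not required. Section 4 shows that, unless E = NE, this algorithm has no counterpart for labeled stars with at most two leaves.

Several of our ingredients have precedents. Second moments are used in [4] to force constant degrees. The limit of half graphs is known to be determined by finitely many subgraph densities, using patterns on four vertices [8]. Hardness with fixed local rules and a purely numerical input appears in the tiling theorem of Gottesman and Irani [6]. Hiding a 3-coloring by permuting its colors goes back to zero-knowledge proofs [5]. Lemma 3 is the usual Prouhet–Thue–Morse argument for binomial equivalence of words (see [11]).

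## 2 Problem definitions

Graphs are finite, simple and undirected, and each vertex $u$ has a label $l(u)\in\Sigma$. As in [1], a *path* of length $k$ is a sequence $(v_0,\dots,v_k)$ in which consecutive vertices are adjacent. Vertices may repeat. The path is *tottering* if $v_i=v_{i+2}$ for some $i$. Tottering paths are excluded unless we say otherwise.

Let $occ(t,G)$ be the number of paths of $G$ with label sequence $t$. The feature vector $\boldsymbol f_K(G)$ lists $occ(t,G)$ for all $t$ with $1\le |t|\le K+1$.

**Definition 1** (GIPF$(K,\Sigma)$) *Given a vector $\boldsymbol v$ of nonnegative integers in binary, decide whether some connected graph $G$ satisfies $\boldsymbol f_K(G)=\boldsymbol v$.*

The number $n$ of vertices is determined by $\boldsymbol v$. An algorithm is *pseudo polynomial* if its running time is polynomial in $n$ and the input length. Recall that $\mathrm{E}=\mathrm{DTIME}(2^{O(\ell)})$, $\mathrm{NE}=\mathrm{NTIME}(2^{O(\ell)})$ and $\mathrm{NEXP}=\mathrm{NTIME}(2^{\ell^{O(1)}})$, where $\ell$ is the input length. Guessing $G$ shows that GIPF$(K,\Sigma)$ is in NE. All reductions below are polynomial time many-one reductions.

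Let $d_c(u)$ be the number of neighbors of $u$ labeled $c$. Let $\hom(F,G)$ be the number of label-preserving homomorphisms from $F$ to $G$. We write $[\cdot]$ for the indicator of a condition. Two elementary facts will be used.

**(F1)** Each $occ(t,G)$ is a fixed integer linear combination of the numbers $\hom(F,G)$, where $F$ ranges over labeled trees with at most $|t|$ vertices. To see this, apply inclusion–exclusion to the events $v_i=v_{i+2}$. Identifying such pairs folds a path into a tree.

**(F2)** Suppose that $\boldsymbol f_2(G)=\frac12\boldsymbol f_2(G')$, and let $t\in\Sigma$. Take any polynomial of degree at most two in $(d_c(u))_{c\in\Sigma}$. Its sum over the vertices labeled $t$ is half as large in $G$ as in $G'$. Indeed, summing over these vertices,
$$occ(t,G)=\sum 1,\qquad occ(tc,G)=\sum d_c,\qquad occ(ctc',G)=\sum\big(d_cd_{c'}-[c=c']d_c\big).$$
Applying this to a square shows that an affine identity among the $d_c$ that holds at all vertices labeled $t$ in $G'$ also holds at all such vertices in $G$.

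## 3 Forcing half graphs

The *half graph* joins two copies of $\{1,\dots,m\}$, with $r$ in the first copy adjacent to $r'$ in the second if and only if $r\ge r'$. Two moments alone do not identify its degree sequence. For example, $(2,2,3,3,4,7,7)$ has the same sum and sum of squares as $(1,\dots,7)$. They do suffice when enough classes are joined in pairs.

**Lemma 1** *Let $X_1,\dots,X_{18}$ be disjoint sets of $m$ vertices each in a graph, and let $x$ be an integer function on their union. Suppose that:*

*(a) for $i<j$, each $u\in X_i$ has exactly $x(u)$ neighbors in $X_j$, and each $v\in X_j$ has exactly $m+1-x(v)$ neighbors in $X_i$;*

*(b) for each $i$, $\sum_{u\in X_i}x(u)=\sum_{r=1}^m r$ and $\sum_{u\in X_i}x(u)^2=\sum_{r=1}^m r^2$.*

*Then $x$ maps each $X_i$ bijectively onto $\{1,\dots,m\}$.*

*Proof.* We first consider one class, with values $x_1\le\dots\le x_m$. By (a), $0\le x_r\le m+1$. Hence the numbers $y_r=x_r+r$ are strictly increasing and lie in $[1,2m+1]$. Put $Y=\{y_1,\dots,y_m\}$ and $Y_0=\{2,4,\dots,2m\}$, and define
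$$g(k)=\sum_{r=1}^m\big(\min(y_r,k)-\min(2r,k)\big)\qquad(k\in\mathbb Z).$$
This function vanishes for $k\le1$. Since $\sum y_r=\sum 2r$, it also vanishes for $k\ge 2m+1$. Moreover,
$$g(k+1)-2g(k)+g(k-1)=[k\in Y_0]-[k\in Y]. \tag{1}$$
This second difference is always at most 1, and it is nonnegative for even $k$.

Using $\sum y_r=\sum 2r$ again, we obtain $2\sum_k g(k)=-\sum_r(y_r^2-4r^2)$ and
$$\sum_{k\in Y}g(k)+\sum_{k\in Y_0}g(k)=\sum_{r,q}\big(\min(y_r,y_q)-\min(2r,2q)\big)=-2\sum_r r(y_r-2r).$$
Subtracting gives
$$\sum_k\big(2-[k\in Y]-[k\in Y_0]\big)g(k)=-\sum_r(x_r^2-r^2)=0. \tag{2}$$

Write $g^+=\max(g,0)$ and $g^-=\max(-g,0)$. The coefficients in (2) lie in $[0,2]$ and are at least 1 for odd $k$. Thus $\sum_{k\text{ odd}}g^+(k)\le2\sum g^-$. For even $k$, convexity gives $2g^+(k)\le g^+(k-1)+g^+(k+1)$. Therefore $\sum g^+\le4\sum g^-$.

Put $\bar g(k)=\max(g(k),g(k+1))$. By (1), the integer function $g$ has no strict local minimum. So each $g(k)$ equals $\bar g(k-1)$ or $\bar g(k)$, and $\sum g^-\le 2\sum\bar g^-$. Altogether,
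$$\sum\bar g^+\le2\sum g^+\le8\sum g^-\le16\sum\bar g^-. \tag{3}$$

Next we compare two classes, using subscripts for their functions. We claim that
$$g_i(k)+g_j(k+1)\ge0\qquad(i<j). \tag{4}$$
Only $0\le k\le2m$ needs proof.

For one class, let $P(r)=\sum_{q\le r}(x_q-q)$. If $0\le k\le 2m+1$ and $r=|\{q:y_q\le k\}|$, then
$$g(k)=P(r)+\big\lfloor(2r+1-k)^2/4\big\rfloor .$$
This holds because $g(k)-P(r)=\varphi(r)-\varphi(\lfloor k/2\rfloor)$, where $\varphi(r)=r(r+1)+(m-r)k$.

Let $r$ be this index for $X_i$ at $k$, let $r'$ be the index for $X_j$ at $k+1$, and put $\delta=r-r'$. The integers $a=2r+1-k$ and $b=2r'-k$ have difference $2\delta+1$ and odd sum. Hence
$$\lfloor a^2/4\rfloor+\lfloor b^2/4\rfloor=(a^2+b^2-1)/4\ge\delta(\delta+1)/2 .$$

Now count edges as in the Gale–Ryser condition. Write $x_q$ and $x'_q$ for the sorted values on $X_i$ and $X_j$. The first $r'$ vertices of $X_j$ send $r'(m+1)-\sum_{q\le r'}x'_q$ edges to $X_i$. At most $\sum_{q\le r}x_q$ of these end in the first $r$ vertices of $X_i$, and at most $r'(m-r)$ end elsewhere. This inequality rearranges to $P_i(r)+P_j(r')\ge-\delta(\delta+1)/2$, which proves (4).

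By (4), $\bar g_i(k)+\bar g_j(k)\ge0$ whenever $i\ne j$. Thus, if one of the 18 numbers $\bar g_i(k)$ is negative, each of the other 17 is at least its absolute value. Consequently,
$$17\sum_{i,k}\bar g_i^-(k)\le\sum_{i,k}\bar g_i^+(k)\le16\sum_{i,k}\bar g_i^-(k).$$
All terms in (3) therefore vanish, and $g=0$ for every class. By (1), $Y=Y_0$, that is, $x_r=r$ for all $r$. □

## 4 Hardness for labeled graphs

### 4.1 A coloring problem

A *template* is a finite, weakly connected directed multigraph whose arcs are marked $=$ or $\ne$. For a fixed template, we reduce from the following problem.

**SHIFT COLORING**

**Instance:** A nonempty finite integer interval $I_a$ for each node $a$, and an integer shift $s_e$ for each arc $e$, all in binary.

**Question:** Is there a *proper coloring*? This is a choice of $\chi(a,i)\in\{0,1,2\}$ for all $a$ and $i\in I_a$ such that, for each arc $e=(a,b)$, the colors $\chi(a,i)$ and $\chi(b,i+s_e)$ obey the mark of $e$ whenever both are defined.

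**Lemma 2** *There is a template, with all arcs marked $\neq$, for which SHIFT COLORING is NEXP-hard. Every language in NE reduces to it with output of linear length.*

*Proof.* Let $Q$ consist of the triples $\langle M,x,t\rangle$, with $t$ in binary, such that the nondeterministic machine $M$ accepts $x$ within $t$ steps. Then $Q\in\mathrm{NE}$, and $Q$ has both hardness properties. It suffices to reduce $Q$ with output of linear length.

For a string $w$, let $\nu$ have binary expansion $1w$. The language $\{1^\nu:w\in Q\}$ is accepted in polynomial time by a fixed nondeterministic one-tape machine. We may assume that it accepts by idling on the leftmost cell.

Take its usual $\omega\times\omega$ Cook–Levin tableau [13], where $\omega$ is polynomial in $\nu$ and each row begins and ends with #. Number the cells row by row. An accepting tableau is described by the following conditions:

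- Each cell holds exactly one symbol.
- The first row is the initial configuration, which consists of a constant number of runs of equal symbols.
- For $i\le\omega^2-\omega$, cell $i$ holds # if and only if cell $i+\omega$ does.
- For $2\le i<\omega^2-\omega$, either cell $i$ holds # or the cells $i-1,i,i+1,i+\omega-1,i+\omega,i+\omega+1$ form a legal window.
- The second cell of the last row holds the accepting state.

Use a Boolean variable for each symbol and cell. The conditions become a fixed number of families of clauses. Each family consists of one clause of fixed shape, translated over an interval of indices.

Apply the standard reduction from satisfiability to 3-coloring [3]. It uses a palette triangle, a gadget for each variable, and a gadget for each clause. We give each index $i\in[1,\omega^2]$ its own palette triangle. Each corner is joined to the two other corners of the next triangle, which forces all palettes to be colored alike.

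Each family of translated vertices is now a node of a fixed connected template, and each family of translated edges is an arc. All endpoints and shifts have $O(|w|)$ bits. □

Fix $K\ge2$ and put $L=K+1$. Replace each arc $e=(a,b)$ by a directed path of $2L+1$ arcs. Its middle arc is marked $\ne$ and has shift $s_e$. The others are marked $=$ and have shift 0. The new nodes before the middle arc receive the interval $I_a$, and those after it receive $I_b$. Colorability is unchanged. From now on we use this template, which has the following property.

**(P)** Every connected subgraph with at most $L$ arcs is a tree containing at most one arc marked $\ne$.

We also need a well-balanced sequence of permutations of the colors. Write $w\sim_L w'$ if every word of length at most $L$ occurs equally often as a scattered subword of $w$ and of $w'$. The subword counts of a concatenation are determined by those of its factors. Thus $\sim_L$ is preserved by concatenation. It is also preserved by letter-to-letter substitution. For a word $\tau$ over the symmetric group $S_3$ and $\gamma\in S_3$, let $\tau\gamma$ be obtained by multiplying every letter by $\gamma$ on the right.

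**Lemma 3** *There is a word $\tau=\tau_0\cdots\tau_{Z-1}$ over $S_3$, with $Z=6^L$, such that $\tau\gamma\sim_L\tau$ for all $\gamma\in S_3$.*

*Proof.* Let $\tau^{(0)}$ be a single letter, and let $\tau^{(k+1)}$ be a concatenation of the six words $\tau^{(k)}\beta$, $\beta\in S_3$. We show by induction that $\tau^{(k)}\gamma\sim_k\tau^{(k)}$.

The word $\tau^{(k+1)}\gamma$ has the same six factors as $\tau^{(k+1)}$, reordered. Consider the occurrences of a word of length at most $k+1$. The number lying within a single factor does not depend on the order. Every other occurrence splits into pieces of length at most $k$, whose counts are the same in all six factors. □

### 4.2 Construction of the feature vector

For a proper coloring $\chi$, we define a labeled graph $H(\chi)$. Let
$$J_a=\{Zi+z: i\in I_a,\ 0\le z<Z\}.$$
For each $p=Zi+z\in J_a$, create a vertex $(a,p)$ with label $(a,\tau_z(\chi(a,i)))$.

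The rest of the graph consists of *tests*. A test $T$ has an interval $U_T$ and classes $X_{T,1},\dots,X_{T,18}$. Each class contains exactly one vertex of each *value* in $U_T$. There are two kinds of tests.

- **Node tests.** For each node $a$, let $U_T=J_a$. The class $X_{T,1}$ consists of all vertices $(a,p)$, with value $p$.
- **Arc tests.** For each arc $e=(a,b)$ and each color pair $(c,c')$ violating its mark, let $U_T$ be the smallest interval containing $J_a+Zs_e$ and $J_b$. The class $X_{T,1}$ contains the vertices $(a,p)$ labeled $(a,c)$, with value $p+Zs_e$, and the vertices $(b,p)$ labeled $(b,c')$, with value $p$. These values are distinct because $\chi$ is proper. For each unused value in $U_T$, add to this class a new vertex labeled $(T,1)$.

For $i\ge2$, the class $X_{T,i}$ consists of new vertices labeled $(T,i)$. For $i<j$, join $u\in X_{T,i}$ to $v\in X_{T,j}$ if and only if the value of $u$ is at least that of $v$.

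Each class is a union of label classes, and the alphabet depends only on $K$. Each test is connected. Every label $(a,c)$ occurs, so an arc test shares vertices with the node tests of both its ends. Hence $H(\chi)$ is connected.

The reduction does not know $\chi$, so it uses a double cover of the template. This cover has nodes $a^0,a^1$ for each node $a$. An arc $(a,b)$ gives two arcs $(a^\sigma,b^\sigma)$ if it is marked $=$, and two arcs $(a^\sigma,b^{1-\sigma})$ if it is marked $\ne$, for $\sigma=0,1$. Marks, intervals and shifts are inherited.

Giving color $\sigma$ to all indices of $a^\sigma$ is always proper. Apply the construction above to this coloring, and then replace every node and arc named in a label by its original. Call the resulting graph $\hat H$. The reduction outputs
$$\boldsymbol v=\tfrac12\boldsymbol f_K(\hat H).$$

### 4.3 Correctness of the reduction

**Lemma 4** *Let $F$ be a labeled tree with at most $L$ vertices. Then $\hom(F,\hat H)$ is even and can be computed in time polynomial in the length of the instance. Moreover, $\hom(F,H(\chi))=\frac12\hom(F,\hat H)$ for every proper coloring $\chi$.*

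*Proof.* We may assume that every edge of $F$ joins labels from different classes of a common test, since otherwise all counts are zero.

Say that a node $a$ *owns* the labels $(a,c)$ and the new labels of its test. An arc owns the new labels of its tests. The owners of the labels of $F$, together with the ends of the arcs among them, form a connected subgraph $\Theta$ with at most $L$ arcs. Thus (P) applies to $\Theta$.

For a proper coloring $\chi$ of $\Theta$, let $H_\Theta(\chi)$ be the graph constructed from $\Theta$ alone. In $H(\chi)$, the labels owned by $\Theta$ induce $H_\Theta(\chi)$. Since $\Theta$ is a tree, it lifts to two disjoint copies in the double cover. So in $\hat H$ these labels induce a disjoint union of graphs $H_\Theta(\chi_0)$ and $H_\Theta(\chi_1)$, where $\chi_0,\chi_1$ are proper and constant on each node. It therefore suffices to show that $\hom(F,H_\Theta(\chi))$ is independent of the proper coloring $\chi$ of $\Theta$, and to compute it for $\chi_0$.

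Translate the intervals so that all shifts on the tree $\Theta$ are zero. Each vertex then has the same value in all its tests, and it is determined by its label and value. Adjacency depends only on the two labels and the relative order of the two values.

Let $\Lambda(p)$ be the set of labels of the vertices with value $p$. Regard $\Lambda$ as a word, indexed by the smallest interval containing all values. Group the homomorphisms from $F$ by the weak order that the values induce on $V(F)$. For an admissible weak order with $r$ classes, we must count the scattered subwords of $\Lambda$ of length $r$ whose $j$th letter contains the labels of the $j$th class. Hence $\hom(F,H_\Theta(\chi))$ is a fixed sum of subword counts of $\Lambda$, of lengths at most $L$.

Split $\Lambda$ into blocks $\Lambda(Zi)\cdots\Lambda(Zi+Z-1)$. We have
$$\Lambda(Zi+z)=\lambda_i\big(\tau_z\circ\chi(\cdot,i)\big),$$
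where the function $\lambda_i$ depends on neither $\chi$ nor $z$.

Deleting the arc marked $\ne$, if there is one, leaves at most two components of $\Theta$. The nodes of a component have the same interval and the same color at $i$. If both components are present at $i$, their colors differ. Thus any two proper colorings satisfy $\chi'(\cdot,i)=\gamma_i\circ\chi(\cdot,i)$ for some $\gamma_i\in S_3$. Their $i$th blocks are the images of $\tau$ and $\tau\gamma_i$ under one substitution. By Lemma 3, the blocks are $\sim_L$-equivalent, and hence so are the whole words. This proves independence.

For $\chi_0$, the word $\Lambda$ is a concatenation of a constant number of powers of words of length $Z$. Its subword counts can be computed by repeated squaring. □

**Lemma 5** *If a graph $G$, connected or not, satisfies $\boldsymbol f_2(G)=\frac12\boldsymbol f_2(\hat H)$, then the instance has a proper coloring.*

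*Proof.* Fix a test $T$ and put $m=|U_T|$. In both $G$ and $\hat H$, define the sets $X_{T,i}$ by their labels, and put
$$x_T(u)=\begin{cases}d_{(T,18)}(u),&u\in X_{T,i},\ i<18,\\ m+1-d_{(T,2)}(u),&u\in X_{T,18}.\end{cases}$$

In $\hat H$, these sets form two disjoint copies of the test, and the value of $u$ is $x_T(u)+\min U_T-1$. So the equations in Lemma 1(a) hold in $\hat H$. They are affine identities among the $d_c$, and by (F2) they hold in $G$. Fact (F2) also shows that in $G$ each $X_{T,i}$ has $m$ vertices and satisfies Lemma 1(b). Therefore, in $G$, the function $x_T$ maps $X_{T,1}$ bijectively onto $\{1,\dots,m\}$.

For the node test $T$ of $a$, put $p(u)=x_T(u)+\min J_a-1$. This maps the vertices of $G$ labeled $(a,0)$, $(a,1)$ or $(a,2)$ bijectively onto $J_a$. Set $\chi(a,i)=c$ if the vertex with $p(u)=Zi$ is labeled $(a,c)$.

Now let $T$ be the test of an arc $e=(a,b)$ and a violating pair $(c,c')$. In $\hat H$, the quantity $x_T(u)+\min U_T-1$ equals $p(u)+Zs_e$ on label $(a,c)$, and equals $p(u)$ on label $(b,c')$. By (F2), the same is true in $G$. If $\chi(a,i)=c$ and $\chi(b,i+s_e)=c'$, then two distinct vertices of $X_{T,1}$ have the same $x_T$. This is impossible, so $\chi$ is proper. □

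By Lemma 4 and (F1), $\boldsymbol v$ is an integer vector computable in polynomial time, and every proper coloring gives a connected graph realizing it. Lemma 5 gives the converse. The length of $\boldsymbol v$ is linear in that of the instance. With Lemma 2, we have proved:

**Theorem 1** *For every $K\ge2$ there is a constant $\sigma(K)$ such that GIPF$(K,\Sigma)$ is NEXP-complete whenever $|\Sigma|\ge\sigma(K)$.*

The proof applies unchanged when tottering paths are counted, because (F1) and (F2) remain true. It also applies when the graph is not required to be connected.

## 5 Hardness for unlabeled graphs

Let $K\ge4$, and keep the notation of Section 4. We first make the middle label of a path of length two redundant. We then encode the end labels by degrees, which costs one additional edge at each end.

### 5.1 Removing the middle label

Given a labeled graph $H$, form $H^+$ as follows. For each ordered pair $(u,v)$ of adjacent vertices, attach to $u$ a new leaf labeled $\langle l(u),l(v)\rangle$.

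For a labeled graph with adjacency matrix $A$, let $\mathbf 1_\alpha$ be the indicator vector of label $\alpha$. Its *end counts* are
$$\mu_k(\alpha,\beta)=\mathbf 1_\alpha^{\top}A^k\mathbf 1_\beta\qquad(k=0,1,2).$$

**Lemma 6** *If the end counts of a graph $X$ are half those of $\hat H^+$, then the instance has a proper coloring.*

*Proof.* For each original label $c$, the vector
$$A\mathbf 1_c-\sum_t A\mathbf 1_{\langle t,c\rangle}-\sum_{c'}\mathbf 1_{\langle c,c'\rangle}$$
is zero in $\hat H^+$. Its squared norm is a linear form in the end counts, so the vector is also zero in $X$.

Since $\mu_1(\langle t,c\rangle,\beta)=0$ for $\beta\ne t$, the vector $A\mathbf 1_{\langle t,c\rangle}$ vanishes outside label $t$. On label $t$ it therefore equals $d_c$. In both graphs, the sums of $1$, $d_c$ and $d_cd_{c'}$ over label $t$ are thus
$$\mu_0(t,t),\qquad \mu_1(t,c),\qquad \mu_2(\langle t,c\rangle,\langle t,c'\rangle).$$
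So Lemma 5 applies to the subgraph of $X$ induced by the original labels. □

### 5.2 Replacing labels by degrees

Number the labels occurring in $\hat H^+$ as $1,\dots,q$. Let $\bar\mu_k$ be half the end counts of $\hat H^+$, and put $n_\alpha=\bar\mu_0(\alpha,\alpha)$. These numbers are integers computable in polynomial time, by Lemma 4 and the first part of Lemma 7 below.

Let $X$ be any graph with labels $1,\dots,q$ and with $n_\alpha$ vertices labeled $\alpha$. Its *core* $C(X)$ is obtained by adding *hubs* $h_0,\dots,h_q$. The hub $h_0$ is joined to all of $X$, and $h_\alpha$ is joined to the vertices labeled $\alpha$. Give $h_i$ the label $q+1+i$, put $n_{q+1+i}=1$, and let $n_C=\sum_{x=1}^{2q+1}n_x$.

For $k=1,2$, let $\pi_k(x,y)=\pi_k(y,x)$ count the non-tottering paths of length $k$ in $C(X)$ from label $x$ to label $y$. We write a hub in place of its label. For $\alpha,\beta\le q$,
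$$\begin{aligned}
\pi_1(\alpha,\beta)&=\mu_1(\alpha,\beta),\\
\pi_2(\alpha,\beta)&=\mu_2(\alpha,\beta)+n_\alpha n_\beta+[\alpha=\beta]\Big(n_\alpha^2-2n_\alpha-\sum_\gamma\mu_1(\alpha,\gamma)\Big),\\
\pi_1(h_0,\beta)&=n_\beta,\qquad \pi_1(h_\alpha,\beta)=[\alpha=\beta]n_\alpha,\\
\pi_2(h_0,\beta)&=\sum_\gamma\mu_1(\gamma,\beta),\qquad \pi_2(h_\alpha,\beta)=\mu_1(\alpha,\beta),\qquad \pi_2(h_0,h_\alpha)=n_\alpha .
\end{aligned}\tag{5}$$
All other counts between hubs are zero. Let $\bar\pi_k$ be the nonnegative integers obtained by substituting $\bar\mu$ for $\mu$ in (5). Put
$$B=1+2\max\Big(n_C^3,\ \max_{k,x,y}\bar\pi_k(x,y)\Big),\qquad w_x=B^{10^x}\quad(1\le x\le 2q+1).$$
Attach leaves to every core vertex labeled $x$ until its degree is $w_x+1$, and erase all labels. Call the result $G(X)$. It is connected.

**Lemma 7** *Let $F$ be a tree with at most $L$ vertices. For labeled $F$, $\hom(F,H^+)$ is a linear form in the numbers $\hom(F',H)$, where $F'$ ranges over labeled trees with at most $L$ vertices. For unlabeled $F$, $\hom(F,G(H^+))$ is a polynomial in these numbers and the $w_x$. In both cases the coefficients are integers independent of $H$.*

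*Proof.* A vertex of $F$ mapped to a leaf forces all its neighbors onto one vertex $u$. Identifying these neighbors keeps $F$ a tree, and the count is zero if the labels are incompatible. In $H^+$, a leaf labeled $\langle t,c\rangle$ then contributes the factor $d_c(u)$, exactly as a pendant vertex labeled $c$ does in $H$. If $F$ is a single vertex labeled $\langle t,c\rangle$, replace it by an edge labeled $tc$. This proves the first statement.

For the second, split the homomorphisms according to the labels of their images before erasure, giving the last-added leaves a separate label. After the same identification, such a leaf contributes the factor $w_{l(u)}+1-\sum_x d_x(u)$, with degrees taken in the core. If $F$ is a single leaf, this factor is summed over $u$. Expanding gives counts of labeled trees in the core. Finally, deleting the vertices mapped to hubs turns each nonzero count into a product of counts of trees in $H^+$. □

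Let $N_k$ be the number of non-tottering paths of length $k$ in an unlabeled graph without isolated vertices. Call $w(u)=\deg(u)-1\ge 0$ the *weight* of $u$. Then
$$N_1-N_0=\sum_u w(u),\qquad N_2=\sum_u w(u)(w(u)+1),$$
$$N_3=\sum_{(u,v)}w(u)w(v),\qquad N_4=\sum_{(u,z,v)}w(u)w(v), \tag{6}$$
where the last two sums range over non-tottering paths of lengths one and two.

The reduction outputs $(\bar N_0,\dots,\bar N_K)$, where
$$\bar N_0=2n_C+\sum_x n_xw_x-\sum_{x,y}\bar\pi_1(x,y),\qquad \bar N_1=\bar N_0+\sum_xn_xw_x,$$
$$\bar N_2=\sum_xn_xw_x(w_x+1),\qquad \bar N_{k+2}=\sum_{x,y}\bar\pi_k(x,y)\,w_xw_y\quad(k=1,2).$$
For $5\le k\le K$, Lemma 7 and (F1) express $N_k(G(H^+))$ as a polynomial. We obtain $\bar N_k$ by substituting $\frac12\hom(F',\hat H)$ for each $\hom(F',H)$. If some value is negative, we output a fixed unrealizable vector instead.

Since $q$ is bounded by a constant, the output has linear length and is computable in polynomial time. If $\chi$ is proper, Lemmas 4 and 7 show that $G(H(\chi)^+)$ realizes $(\bar N_0,\dots,\bar N_K)$. It remains to prove the converse.

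**Lemma 8** *If a connected graph $G$ satisfies $N_k(G)=\bar N_k$ for $0\le k\le4$, then the instance has a proper coloring.*

*Proof.* Since $\bar N_2>0$, the graph $G$ has no isolated vertex. Put $R=\sum_{\alpha\le q}n_\alpha w_\alpha$ and $D_i=w_{q+1+i}$. The first three counts give
$$\sum_u w(u)=R+\sum_iD_i,\qquad \sum_u w(u)^2=\sum_{\alpha\le q}n_\alpha w_\alpha^2+\sum_iD_i^2. \tag{7}$$

*First, we find the hubs.* Suppose that vertices of weights $D_q,\dots,D_{i+1}$ have been found and set aside. Put $D=D_i$ and $\rho=R+\sum_{j<i}D_j$. The remaining weights have sum $D+\rho$, and their sum of squares lies between $D^2$ and $D^2+\rho^2$. Also $\rho<w_{q+i}^2$, so $D=w_{q+i}^{10}>4\rho^2$.

The largest remaining weight $M$ satisfies $M\ge D^2/(D+\rho)\ge D-\rho$. The others therefore sum to at most $2\rho$. It follows that $|M^2-D^2|\le4\rho^2<D$, and hence $M=D$. By induction, $G$ has vertices $h_0,\dots,h_q$ of weights $D_0,\dots,D_q$.

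*Second, we determine the other weights.* Call the other vertices of positive weight *ordinary*. Their total weight is $R$, so $G$ has at most $R+q+1\le2R$ vertices of positive weight. Let $\theta_i$ be the total weight of the ordinary neighbors of $h_i$. Let $c_{ij}$ be the number of common neighbors of $h_i$ and $h_j$.

Grouping (6) by the ends of the paths gives
$$N_3=\sum_{i<j}2[h_ih_j\in E(G)]\,D_iD_j+\sum_i2\theta_iD_i+\xi,$$
$$N_4=\sum_{i<j}2c_{ij}D_iD_j+\sum_i\eta_iD_i+\eta .$$
The middle vertex of a non-tottering path of length two has positive weight. Hence all coefficients here, including $\xi$ and $\eta$, are integers in $[0,4R^3]$. The same bound holds when $\bar N_3$ and $\bar N_4$ are grouped in this way, because $\bar\pi_k<B\le R$.

The numbers $1$, $D_i$ and $D_iD_j$ are distinct powers of $D_0$, and $D_0>R^5>5R^3$. Comparing digits in base $D_0$ gives
$$\theta_0=R,\qquad \theta_\alpha=n_\alpha w_\alpha,\qquad c_{0\alpha}=n_\alpha,\qquad c_{\alpha\beta}=0$$
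for all distinct $\alpha,\beta\in\{1,\dots,q\}$.

The first equation says that every ordinary vertex is adjacent to $h_0$. Let $S_\alpha$ be the set of ordinary neighbors of $h_\alpha$. These sets are disjoint, $|S_\alpha|\le n_\alpha$, and $S_\alpha$ has total weight $n_\alpha w_\alpha$. In particular, they partition the ordinary vertices. By the Cauchy–Schwarz inequality,
$$\sum_{u\in S_\alpha}w(u)^2\ge n_\alpha w_\alpha^2,$$
with equality only if $S_\alpha$ consists of $n_\alpha$ vertices of weight $w_\alpha$. By (7), equality holds for every $\alpha$.

*Third, we recover the end counts.* Label each vertex of weight $w_x$ by $x$, and let $C$ be the subgraph induced by these $n_C$ vertices. By (6),
$$N_{k+2}(G)=\sum_{x,y}\pi_k(x,y)\,w_xw_y\qquad(k=1,2),$$
where $\pi_k$ now counts paths in $C$. For distinct unordered pairs $\{x,y\}$, the products $w_xw_y$ are distinct powers of $B$. Both $2\pi_k$ and $2\bar\pi_k$ are less than $B$. Hence $\pi_k=\bar\pi_k$.

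In particular, no two hubs are adjacent. Thus $C=C(X)$, where $X$ is induced by the ordinary vertices. By (5), $X$ has end counts $\bar\mu$, and Lemma 6 applies. □

For a larger alphabet, we use one letter and set all other coordinates to zero. We have proved:

**Theorem 2** *GIPF$(K,\Sigma)$ is NEXP-complete for every $K\ge4$ and every nonempty $\Sigma$.*

Theorem 2 is also true when tottering paths are counted. The numbers $W_k$ of all walks of length $k$ satisfy
$$W_0=N_0,\qquad W_1=N_1,\qquad W_2=N_2+N_1,\qquad W_3=N_3+2N_2+N_1,$$
$$W_4=N_4+2N_3+3N_2+N_1+\sum_u w(u)^2(w(u)+1).$$
Define the first five target values by these formulas, using $\bar N_k$ and $\sum_x n_xw_x^2(w_x+1)$. Define the others by Lemma 7.

A realizing graph then has the required $N_0,\dots,N_3$ and the required value of $N_4+\sum_u w(u)^3$. The first step of Lemma 8 is unchanged. In the second step, the terms $D_i^3$ cancel, and the remaining cubes add at most $R^3$ to the lowest digit on each side. This causes no carry, and that digit is not used. After the second step all weights are known, so $N_4=\bar N_4$ and the third step applies.

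Finally, put $\sigma_0=\max(\sigma(2),\sigma(3))$.

**Corollary 1** *Suppose that $K\ge4$, or that $K\ge2$ and $|\Sigma|\ge\sigma_0$. Then GIPF$(K,\Sigma)$ is not in NP, and it has a pseudo polynomial time algorithm if and only if E = NE.*

*Proof.* The first statement follows from NP ≠ NEXP [12].

Our reductions map an instance of length $\ell$ of any language in NE to a vector of length $O(\ell)$, for which $n=2^{O(\ell)}$. A pseudo polynomial time algorithm therefore gives NE ⊆ E.

Conversely, suppose that E = NE, so that GIPF$(K,\Sigma)\in\mathrm E$. Reject the input if some coordinate exceeds $n^{K+1}$. Otherwise the input has $O(\log n)$ bits and is decided in time $2^{O(\log n)}=n^{O(1)}$. □

## 6 Conclusion

We have shown that path frequencies can be hard to invert even when the feature space is fixed. Together with [10], the results for connected graphs are as follows:

- For $K=1$, GIPF is solvable in time polynomial in $n$.
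- For $K=2,3$, it is NEXP-complete for every sufficiently large fixed alphabet.
- For $K\ge4$, it is NEXP-complete for every fixed alphabet.

In the hard cases, a graph nearest to a given feature vector cannot be found in pseudo polynomial time unless E = NE. The same holds for approximating the minimum error within any finite ratio, since that error may be zero.

Only finitely many pairs $(K,|\Sigma|)$ are not covered. Two questions about them seem particularly interesting:

- What is the complexity for $K=3$ without labels? The input then amounts to the numbers of vertices and edges together with the two Zagreb indices $\sum_u\deg(u)^2$ and $\sum_{uv\in E}\deg(u)\deg(v)$.
- What is the smallest alphabet for which $K=2$ is hard? We have not tried to minimize $\sigma_0$ or the constant 18 in Lemma 1.

Our constructions rely on vertices of large degree, so they give no lower bound for chemical graphs of bounded valence.
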